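# Mean and fluctuations of the largest eigenvalue of the configuration model with bounded inhomogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest adjacency eigenvalue $\lambda_1$ of a uniformly random simple graph on $n$ vertices with prescribed degrees. We assume bounded inhomogeneity, and let the largest degree lie anywhere between a large constant and a small multiple of $n$. If the degrees are not all equal and, after standardisation, have a bounded moment of some order $p>4$, then we show that $\lambda_1$ obeys a central limit theorem throughout this range. If moreover the largest degree diverges and is $o(n)$, then we identify the variance asymptotically. Without the moment condition we estimate the expectation. The formula of Dionigi, Garlaschelli, Hazra and den Hollander for degrees $o(\sqrt n)$ acquires a negative correction, and for diverging degrees $o(n)$ we determine exactly when this correction is negligible. Where the comparison with the Chung-Lu model is available, the shift by $-1$ known for the expectation also appears in the size of the fluctuations.

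## 1. Introduction and main results

**Motivation.** The largest eigenvalue of a random graph with independent edges is well understood. Füredi and Komlós [13] proved that it is asymptotically normal for dense Erdős-Rényi graphs, and Erdős, Knowles, Yau and Yin [10] treated sparse ones. Dionigi, Garlaschelli, Hazra, den Hollander and Mandjes [8] obtained the expectation and a central limit theorem for the Chung-Lu model, in which a degree sequence is imposed on average.

Less is known when the degrees are imposed exactly. The closest earlier work is by Dionigi, Garlaschelli, Hazra and den Hollander [7]. For comparable degrees on a scale between $1$ and $\sqrt n$, their main theorem gives $\mathbb E[\lambda_1]$ up to $o(1)$, together with a weak law of large numbers. In the physics literature, $\lambda_1$ has been studied through degree correlations [18] and through the cavity method [21]. Central limit theorems for the configuration model with bounded average degree are available for local statistics [1, 14] and for the maximum weight matching [15]. We are not aware of an earlier limit law for $\lambda_1$.

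In the present paper we prove such a law, with a single argument that covers large constant degrees, diverging degrees and small linear degrees. We also follow the expectation beyond the scale $\sqrt n$, where the formula of [7] can fail.

**Main theorem.** Let $\vec d_n=(d_i)_{i\in[n]}$ be a graphical sequence of positive integers. Let $G$ be uniform on the set $\Omega$ of graphs with these degrees that have no loops and no multiple edges. This is the configuration model conditioned on simplicity. Write $A=(a_{ij})$ for its adjacency matrix and $\lambda_1$ for the largest eigenvalue of $A$. Put
$$m_0=\min_i d_i,\qquad m_\infty=\max_i d_i,\qquad m_k=\sum_i d_i^k\quad(k\ge1).$$
The mean, the variance and the relative variance of the size-biased degree are
$$\nu=\frac{m_2}{m_1},\qquad \sigma^2=\frac{m_3}{m_1}-\nu^2,\qquad \kappa=\frac{\sigma^2}{\nu^2}=\frac{m_1m_3}{m_2^2}-1.$$
We also need
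$$\tau=\frac{\sigma^4}{m_2}=\kappa^2\,\frac{m_2^3}{m_1^4},\qquad s^2=\frac{2m_1\sigma^4}{m_2^2}=2\kappa^2\,\frac{m_2^2}{m_1^3},\qquad \delta=\frac1{m_\infty}+\frac{m_\infty}{n}.$$

**Assumption 1.1.** Fix $\theta\ge1$ and $p>4$.

- **(D1) Bounded inhomogeneity:** $m_\infty\le\theta m_1/n$ and $\sum_i(d_i-\nu)^2\le\theta n\sigma^2$.
- **(D2) Range of the degrees:** $\delta\le\delta_0$, where $\delta_0>0$ is a small constant depending only on $\theta$.
- **(D3) Non-degeneracy:** $\sigma>0$ and $\sum_i|d_i-\nu|^p\le\theta n\sigma^p$.

Condition (D1) follows from $m_\infty\le\theta m_0$. Condition (D2) allows every $m_\infty$ between $2/\delta_0$ and $\delta_0n/2$. Some condition like (D3) is needed for a limit law, because $\lambda_1$ is deterministic for regular graphs.

If $m_\infty=O(m_1/n)$ and $\kappa$ is bounded away from zero, then (D1) and (D3) hold for a suitable $\theta$, whatever the minimum degree. They also hold for nearly regular sequences, for instance when the degrees take only the values $d$ and $d+1$, each on a positive fraction of the vertices.

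**Theorem 1.2.** *For every $\theta\ge1$ there is a $\delta_0>0$ such that the following hold, with implicit constants depending only on $\theta$.*

*(I) Subject to (D1)–(D2),*
$$\mathbb E[\lambda_1]=\nu+\kappa-\tau+O\big(\delta^{1/8}(\kappa+\tau)\big),\qquad \operatorname{Var}\lambda_1=O\Big(\frac{\kappa\, m_\infty}{n}\Big).$$

*(II) Subject to (D1)–(D3),*
$$\operatorname{Var}\lambda_1=s^2\big(1+O(\delta^{1/16})\big),\qquad \tfrac12s^2\le\operatorname{Var}\lambda_1\le2s^2.$$

*(III) Subject to (D1)–(D3) for all $n$, with $\theta$ and $p$ fixed,*
$$\frac{\lambda_1-\mathbb E[\lambda_1]}{\sqrt{\operatorname{Var}\lambda_1}}\Rightarrow\mathcal N(0,1),\qquad n\to\infty.$$

Under (D1), $\kappa$ is bounded and $\tau\asymp\kappa^2m_\infty^2/n$ (see (2.1) below). Letting $\delta\to0$, we therefore get the following.

**Corollary 1.3.** *Suppose that (D1) holds and $1\ll m_\infty\ll n$. Then $\lambda_1-\mathbb E[\lambda_1]\to0$ in $L^2$, and*
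$$\mathbb E[\lambda_1]=\frac{m_2}{m_1}+\frac{m_1m_3}{m_2^2}-1+o(1)\tag{1.1}$$
*holds if and only if $\kappa\,m_\infty\ll\sqrt n$. If (D3) holds as well, then*
$$\frac{m_1^{3/2}}{\kappa\,m_2}\big(\lambda_1-\mathbb E[\lambda_1]\big)\Rightarrow\mathcal N(0,2).$$

The main theorem of [7] states (1.1) and $\lambda_1/\mathbb E[\lambda_1]\to1$ in probability, for $m_0\asymp m_\infty$ and $1\ll m_\infty\ll\sqrt n$. It is contained in Corollary 1.3, and our proofs do not use it.

Theorem 1.2 has two limitations. For bounded or linear degrees, it determines the variance only up to the factor in (II). Also, as in [8], the centring in (III) is the exact expectation, since the error term in (I) may exceed $s$.

**Breaking of ensemble equivalence.** Hard and soft constraints on the degrees lead to non-equivalent ensembles [20]. That $\mathbb E[\lambda_1]$ detects this was shown in [9] for equal degrees and in [7] for comparable degrees.

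Suppose that $m_0\asymp m_\infty$, that $(\log n)^a\ll m_\infty\ll\sqrt n$ for some $a>4$, and that (D3) holds. Combining Corollary 1.3 with the eigenvalue theorem of [8], we obtain the following comparison.

| | Soft constraints [8] | Hard constraints |
|---|---|---|
| $\mathbb E[\lambda_1]-\nu$ | $\frac{m_1m_3}{m_2^2}+o(1)$ | $\frac{m_1m_3}{m_2^2}-1+o(1)$ |
| Scale of the Gaussian fluctuations | $\frac{m_1m_3}{m_2^2}\sqrt{2m_2^2/m_1^3}$ | $\big(\frac{m_1m_3}{m_2^2}-1\big)\sqrt{2m_2^2/m_1^3}$ |

Thus the same shift by $-1$ governs both the expectation and the fluctuations. Since both scales tend to zero, the shift in the expectation is visible in a single realisation of $\lambda_1$.

**Outline.** In Section 2 we use switchings to prove a Poincaré inequality and to estimate $\mathbb E[A]$. In Section 3 we bound the matrix
$$H=A-P,\qquad P=\Big(\frac{d_id_j}{m_1}\Big)_{i,j\in[n]},$$
on $\ell^2$ and on $\ell^4$. In Section 4 we derive a normal approximation for polynomials in the edges. In Section 5 we expand $\lambda_1$ in powers of $H$ and prove Theorem 1.2.

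## 2. Simple graphs with a given degree sequence

**Notation.** From now on (D1)–(D2) are in force. We assume $\sigma>0$, since otherwise $\lambda_1=\nu$ and (I) is trivial. Constants $C$ and implicit constants depend only on $\theta$, unless stated otherwise. We take $\delta_0$ as small as needed. Since $\delta\ge2n^{-1/2}$, this makes $n$ large.

Abbreviate $\Delta=m_\infty$, $m=m_1$ and $\eta=\Delta^2/m$. Let $d$ be the vector of degrees, $D=\operatorname{diag}(d)$ and $x=d-\nu\mathbf 1$. Then $H\mathbf 1=0$, $\langle d,x\rangle=0$ and $\sum_id_ix_i^2=m\sigma^2$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_4$ for the $\ell^4$-norm. We will often use
$$\frac\Delta\theta\le\frac mn\le\nu\le\Delta,\qquad m_2=m\nu,\qquad \eta\le\theta\delta,\qquad \|x\|^2\le\theta n\sigma^2,\qquad n^{-6}\le\kappa\le\theta.\tag{2.1}$$
The bounds on $\kappa$ follow from $\sigma^2=\frac1{2m^2}\sum_{i,j}d_id_j(d_i-d_j)^2\ge m^{-2}$ and $m_3\le\Delta m_2$.

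**Edge probabilities.** The first lemma is a form of a bound of McKay [17].

**Lemma 2.1.** *If $F$ is a set of $r$ pairs of vertices and $2r+4\Delta^2<m$, then*
$$\mathbb P(F\subset G)\le\prod_{ij\in F}\frac{d_id_j}{m-2r-4\Delta^2}.$$

*Proof.* Let $F'\subset F$ and $ij\in F\setminus F'$, and take a graph containing $F'\cup\{ij\}$. Choose an oriented edge $kl\notin F'$ such that $k$ is neither equal nor adjacent to $i$, and $l$ is neither equal nor adjacent to $j$. There are at least $m-2r-4\Delta^2$ choices. Replacing $ij,kl$ by $ik,jl$ gives a graph in $\Omega$ containing $F'$, and each such graph arises at most $d_id_j$ times. The claim follows by adding the pairs of $F$ one at a time. ∎

**A Poincaré inequality.** Call a vertex set *free* if it induces a perfect matching in $G$. For $t=(i,j,k,l)$ with distinct entries, let
$$\chi_t=a_{ij}a_{kl}(1-a_{ik})(1-a_{il})(1-a_{jk})(1-a_{jl}),$$
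and put $\chi_t=0$ for all other $t\in[n]^4$. If $\chi_t=1$, then let $G^t$ be obtained by replacing $ij,kl$ by $ik,jl$, and put $\nabla_tf=f(G)-f(G^t)$. Define
$$\mathcal Lf=\frac1{4m}\sum_t\chi_t\nabla_tf,\qquad \Gamma(f,g)=\frac1{8m}\sum_t\chi_t\nabla_tf\,\nabla_tg,\qquad \mathcal E(f)=\mathbb E[\Gamma(f,f)].$$
The map
$$(G,(i,j,k,l))\mapsto(G^t,(i,k,j,l))\tag{2.2}$$
is an involution on the pairs with $\chi_t=1$. Hence $\mathcal L$ is self-adjoint on $L^2(\Omega)$ and $\mathbb E[f\mathcal Lg]=\mathbb E[\Gamma(f,g)]$.

Given one oriented edge, at most $4\Delta^2$ choices of the other give $\chi_t=0$. Consequently, for every non-negative vector $y$,
$$\sum_t(a_{ij}a_{kl}-\chi_t)(y_i+y_j+y_k+y_l)\le16\Delta^2\sum_id_iy_i.\tag{2.3}$$

**Lemma 2.2.** *The kernel of $\mathcal L$ consists of the constants, and all other eigenvalues are at least $1-50\eta\ge\frac12$. In particular, $\operatorname{Var}f\le2\mathcal E(f)$ for all $f$. If $f$ is a linear function of $A$, then $\operatorname{Var}f=(1+O(\delta))\mathcal E(f)$.*

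Poincaré inequalities of this order were proved for regular bipartite graphs in a range of degrees in [22], and for $m\ge C\Delta^8$ in [19]. We square the generator and reduce to three edges, which is the method of [3, 5]. See also [12] for swap chains.

*Proof.* **1.** For a $4$-set $Q$, let $\Pi_Qf=0$ if $Q$ is not free. Otherwise let $\Pi_Qf$ be $f$ minus its average over the three perfect matchings of $Q$, with the rest of the graph fixed. Then $\Pi_Q$ is an orthogonal projection and $\mathcal L=\frac3m\sum_Q\Pi_Q$. Put $h_Q=\Pi_Qf$ and $S=\sum_Q\mathbb E[h_Q^2]=\frac m3\mathcal E(f)$. We split $\mathbb E\sum_{Q,Q'}h_Qh_{Q'}$ into three parts.

If $|Q\cap Q'|\le1$, then $\Pi_Q$ and $\Pi_{Q'}$ involve disjoint sets of pairs. They therefore commute, and $\mathbb E[h_Qh_{Q'}]\ge0$. For linear $f$ this term is zero, because $h_Q$ depends only on the pairs inside $Q$.

**2.** Next take the terms for which $R=Q\cup Q'$ is a free $6$-set. The event that $R$ is free splits into blocks of $15$ graphs, one for each perfect matching of $R$. On a block,
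$$T_R:=\sum_{Q\subset R}\Pi_Q=\tfrac13(6I-N),$$
where $N$ is the adjacency matrix of the graph joining matchings that share exactly one edge. This graph is strongly regular with parameters $(15,6,1,3)$. So $N$ has eigenvalues $6,1,-3$, and $T_R$ has eigenvalues $0,\frac53,3$.

Thus $\|T_Rf\|^2\ge\frac53\sum_{Q\subset R}\|h_Q\|^2$ on each block. For linear $f$ there is equality, because $Na_e=a_e+1$ for every pair $e\subset R$. Subtracting the diagonal terms, we see that this part is at least $\frac23\sum_Q\mathbb E[\rho_Qh_Q^2]$, with equality for linear $f$. Here $\rho_Q$ is the number of free $6$-sets containing $Q$. For free $Q$ it counts the edges with no endpoint adjacent to $Q$, so $\frac m2-4\Delta^2\le\rho_Q\le\frac m2$.

**3.** In the remaining non-zero terms, $Q$ and $Q'$ are free, $|Q\cap Q'|\ge2$, and $Q\cup Q'$ is not a free $6$-set. Fix $Q$. Either one edge of $Q'$ lies in $Q$ and the other has an endpoint adjacent to $Q$, or both edges of $Q'$ have exactly one endpoint in $Q$. These cases give at most $8\Delta^2$ and $6\Delta^2$ choices of $Q'$. By $|h_Qh_{Q'}|\le\frac12(h_Q^2+h_{Q'}^2)$, this part is at most $14\Delta^2S$ in absolute value.

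Adding the three parts, we get
$$\mathbb E[(\mathcal Lf)^2]\ge(1-50\eta)\mathcal E(f)\ \text{ for all }f,\qquad \mathbb E[(\mathcal Lf)^2]\le(1+42\eta)\mathcal E(f)\ \text{ for linear }f.$$
The first inequality bounds the non-zero eigenvalues. The second, together with $\mathcal E(f)^2\le\operatorname{Var}f\cdot\mathbb E[(\mathcal Lf)^2]$, gives $\operatorname{Var}f\ge\mathcal E(f)/(1+42\eta)$ for linear $f$.

**4.** It remains to show that our moves connect $\Omega$. Any two graphs in $\Omega$ are connected by replacements $ij,kl\to ik,jl$ in which $ik,jl$ are non-edges [23, Theorem 1.3.33]. Consider one such replacement. Since $m/2>6\Delta^2$, there is an edge $uu'$ with no endpoint adjacent to any of $i,j,k,l$, and an edge $vv'$ with no endpoint adjacent to any of $i,j,k,l,u,u'$. The five moves
$$ij,uu'\to iu,ju';\quad kl,vv'\to kv,lv';\quad iu,kv\to ik,uv;\quad ju',lv'\to jl,u'v';\quad uv,u'v'\to uu',vv'$$
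each act on a free $4$-set, and together they perform the replacement. ∎

For vectors $u,v$ we have
$$\langle u,(A(G)-A(G^t))v\rangle=(u_i-u_l)(v_j-v_k)+(u_j-u_k)(v_i-v_l).\tag{2.4}$$
Lemma 2.1 gives $\mathbb E[\chi_t]\le4\eta^2$. Hence Lemma 2.2 yields, for deterministic $u,v$,
$$\operatorname{Var}\langle u,Av\rangle\le\frac{C\eta^2n^2}{m}\|u\|^2\|v\|^2\le\frac{C\Delta}n\|u\|^2\|v\|^2.\tag{2.5}$$

**The expected adjacency matrix.** Simplicity of the graph produces a negative rank-one term in $\mathbb E[H]$. This term is the origin of $\tau$.

**Lemma 2.3.** *With $w=Dx/m$,*
$$\|\mathbb E[H]+ww^{\mathsf T}\|\le C\delta\,(1+\sigma^2/n),\qquad \|\mathbb E[H]\|\le C(\delta+\sigma^2/n).$$

*Proof.* Put $h=\|\mathbb E[H]\|\le2\Delta$ and $B=(b_{ij})=A+I$. Fix a unit vector $u$ with $\langle d,u\rangle=0$, and put $z=Au=Hu$ and $g_t=(u_i-u_l)(u_j-u_k)$.

The product $a_{ij}a_{kl}(1-b_{ik})(1-b_{jl})$ vanishes unless the four indices are distinct. Its expectation is symmetric in $j,k$, by the switching $ij,kl\leftrightarrow ik,jl$. Since $g_t$ is antisymmetric in $j,k$,
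$$\mathbb E\sum_{t\in[n]^4}a_{ij}a_{kl}\,(1-b_{ik}-b_{jl}+b_{ik}b_{jl})\,g_t=0.\tag{2.6}$$

The term with $1$ sums to $2m\langle u,Hu\rangle$. In the term with $b_{ik}b_{jl}$, the part with $a_{ik}a_{jl}$ cancels by antisymmetry. What is left has $i=k$ or $j=l$, so it is a sum over walks of length two and is $O(\Delta^2)$. The terms with $b_{ik}$ and with $b_{jl}$ both sum to $-\Sigma$, where
$$\Sigma=\sum_{i,k}b_{ik}(d_ku_i-z_k)(z_i-d_iu_k)=2\sum_iu_iz_i(Bd)_i-\langle z,Bz\rangle-\langle Du,BDu\rangle.$$

By (2.5), $\operatorname{Var}z_i\le C\Delta/n$ and $\operatorname{Var}(Bd)_i\le C\Delta^3$. Also $(Bd)_i\le2\Delta^2$, $\|\mathbb E[z]\|\le h$ and $\sum_i|u_i|\le\sqrt n$. Splitting each expectation into a product of means and a covariance, we get
$$\Big|\mathbb E\sum_iu_iz_i(Bd)_i\Big|\le C\Delta^2(1+h),\qquad \mathbb E|\langle z,Bz\rangle|\le2\Delta(h^2+C\Delta)\le C\Delta^2(1+h).$$
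Since $B=P+H+I$ and $\langle d,Du\rangle=m\langle w,u\rangle$,
$$\mathbb E\langle Du,BDu\rangle=m\langle w,u\rangle^2+O(\Delta^2(1+h)).$$
Substitution into (2.6) gives $\langle u,(\mathbb E[H]+ww^{\mathsf T})u\rangle=O(\eta(1+h))$.

The symmetric matrix $\mathbb E[H]+ww^{\mathsf T}$ annihilates $\mathbf 1$. Every vector $v$ differs by a multiple of $\mathbf 1$ from a vector that is orthogonal to $d$ and has norm at most $(1+\theta)\|v\|$. Hence $\|\mathbb E[H]+ww^{\mathsf T}\|\le C\delta(1+h)$. Finally, $\|w\|^2\le\Delta\sigma^2/m\le\theta\sigma^2/n$. For small $\delta_0$ this gives $h\le C(\delta+\sigma^2/n)$, and both claims follow. ∎

## 3. Bound on $\|H\|$

Put $\varepsilon=\delta^{1/16}$ and
$$\mathcal G=\big\{\|H\|\le\varepsilon^2\nu,\ \ \|H\|_{4\to4}\le\varepsilon\nu\big\},$$
where $\|\cdot\|_{4\to4}$ is the operator norm on $\ell^4$.

**Theorem 3.1.** $\mathbb P(\mathcal G^c)\le n^{-20}$.

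**Corollary 3.2.** *For deterministic vectors $u,v$ and every $r\ge1$,*
$$\operatorname{Var}\big(1_{\mathcal G}\langle u,H^rv\rangle\big)\le Cr^2(\varepsilon\nu)^{2r-2}\,\Delta\,\|u\|_4^2\|v\|_4^2.$$

We do not need the sharp order of $\|H\|$. What matters is that the corollary holds for all $r$ at once, without logarithmic factors in $n$.

### 3.1. Spectral estimates

As in [4, 11], we control the spectrum by counting edges between vertex sets. We use the following lemma of Bilu and Linial [2, Lemma 3.3]. Let $M$ be a real symmetric matrix with zero diagonal and absolute row sums at most $K$. Suppose that $0<\alpha\le K$ and that $|\langle1_S,M1_T\rangle|\le\alpha\sqrt{|S||T|}$ for all disjoint $S,T$. Then $\|M\|\le C\alpha(1+\log(K/\alpha))$ with an absolute constant $C$.

*Proof of Theorem 3.1.* Put $\beta=\delta^{1/3}$, so that $\Delta\ge\beta^{-3}$, and put $\Lambda(U)=\langle1_U,H1_U\rangle$. We first show that, with probability at least $1-n^{-20}$,
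$$|\Lambda(U)|\le C\beta\Delta|U|\qquad\text{for all }U\subset[n].\tag{3.1}$$

**1.** Fix $U$ with $|U|=u\ge1$. Let $Y_1$ count the edges inside $U$, and let $Y_2$ count the edges between $U$ and $U^c$. Let $\mu_1,\mu_2\le\Delta u$ be the sums of $d_id_j/m$ over the corresponding pairs. Because $H\mathbf 1=0$,
$$\Lambda(U)\le2(Y_1-\mu_1),\qquad -\Lambda(U)=Y_2-\mu_2.$$
Take $r=\lceil\beta\Delta u\rceil\le2\beta\Delta u$. Then $(2r+4\Delta^2)/m\le8\theta\beta$. By Lemma 2.1, the $r$-th factorial moment of $Y_a$ is at most $\tilde\mu_a^r$, where $\tilde\mu_a=(1+16\theta\beta)\mu_a\le2\mu_a$. Therefore
$$\mathbb P(Y_a\ge y+r)\le(\tilde\mu_a/y)^r,\qquad y>0,\quad a=1,2.\tag{3.2}$$

**2.** If $u\ge\beta^2n$, then take $y=\tilde\mu_a+\beta\Delta u$. The bound in (3.2) is at most $(1+\beta/2)^{-r}\le e^{-u/(4\beta)}$. There are at most $(e/\beta^2)^u$ sets of size $u$, and $\beta^2n\ge n^{2/3}$. So (3.1) holds for all these sets outside an event of probability at most $4\exp(-n^{2/3})$.

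If $u<\beta^2n$, then $-\Lambda(U)\le\Delta^2u^2/m\le\theta\beta^2\Delta u$ deterministically. For the upper bound take $a=1$ and $y=\theta\beta\Delta u$. Then $\tilde\mu_1/y\le u/(\beta n)\le(u/n)^{1/2}$ and $r\ge u/\beta^2$. There are at most $(n/u)^{2u}$ sets of size $u$, and $(u/n)^u\le1/n$ in this range. The total probability of failure is thus at most $n^{3-1/(2\beta^2)}$. This proves (3.1).

**3.** For disjoint $S,T$ we have $2\langle1_S,H1_T\rangle=\Lambda(S\cup T)-\Lambda(S)-\Lambda(T)$. So (3.1) gives $|\langle1_S,H1_T\rangle|\le C\beta\Delta\max(|S|,|T|)$. The absolute row sums of $H$ are at most $2\Delta$, which gives the second bound $2\Delta\min(|S|,|T|)$. Taking the geometric mean, we may apply the Bilu-Linial lemma to the off-diagonal part of $H$ with $\alpha=C\sqrt\beta\,\Delta$. The diagonal entries have absolute value at most $\eta\le1$. Hence
$$\|H\|\le C\Delta\,\delta^{1/6}\log(1/\delta)+1\le\frac{\varepsilon^2\nu}{2\theta}.$$
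By the Riesz-Thorin theorem, $\|H\|_{4\to4}\le(2\Delta\|H\|)^{1/2}\le\varepsilon\nu$. ∎

### 3.2. Variance estimates

*Proof of Corollary 3.2.* We bound the Dirichlet form and apply Lemma 2.2. Write $\tilde H=H(G^t)$, and first suppose that both $G$ and $G^t$ lie in $\mathcal G$. By the identity
$$H^r-\tilde H^r=\sum_{a+b=r-1}\tilde H^a(H-\tilde H)H^b$$
and (2.4), $\nabla_t\langle u,H^rv\rangle$ is a sum of $2r$ products. Each has the form $(u'_i-u'_l)(v'_j-v'_k)$ or $(u'_j-u'_k)(v'_i-v'_l)$, with $u'=\tilde H^au$ and $v'=H^bv$.

For every graph in $\Omega$ and every vector $y$,
$$\sum_t\chi_t\big[(y_i-y_l)^4+(y_j-y_k)^4\big]\le32\,m\Delta\|y\|_4^4.\tag{3.3}$$
Apply Cauchy-Schwarz to the square of a product, with respect to $\frac1m\mathbb E\sum_t\chi_t$ restricted to $G,G^t\in\mathcal G$. The factor with $v'$ is bounded by (3.3). So is the factor with $u'$, after the change of variables (2.2), which turns $u'$ into $H^au$. By the definition of $\mathcal G$, the result is at most $32\Delta(\varepsilon\nu)^{2r-2}\|u\|_4^2\|v\|_4^2$. Summing over the $2r$ products by Minkowski's inequality gives the required bound.

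By (2.2) and Theorem 3.1, the terms in which exactly one of $G,G^t$ lies in $\mathcal G$ contribute at most $Cmn^{-20}(\varepsilon\nu)^{2r}\|u\|^2\|v\|^2$. This is smaller than the required bound, because $\|u\|^2\le\sqrt n\,\|u\|_4^2$ and likewise for $v$. ∎

## 4. Normal approximation for polynomials in the edges

Let $\mathcal Z$ be the convex set of symmetric matrices $z$ with zero diagonal, entries in $[0,1]$ and row sums at most $\Delta$. Consider polynomials $f$ in the variables $z_e$, one for each unordered pair $e$ of distinct vertices. Let $f^\#$ be obtained by replacing the coefficients of $f$ by their absolute values, and define the seminorm
$$[f]=\max_e\max_{z\in\mathcal Z}\partial_ef^\#(z).$$
We identify $f$ with the random variable $f(A)$. The mean value theorem and Lemma 2.2 give
$$|\nabla_tf|\le4[f],\qquad \operatorname{Var}f\le4m[f]^2.\tag{4.1}$$

**Theorem 4.1.** *Let $f=f_n$ be multilinear polynomials whose degrees and seminorms are bounded in $n$, and put $Z=(f-\mathbb E[f])/\sqrt m$. Then $\mathbb E[Z^4]$ is bounded and, locally uniformly in $\omega\in\mathbb R$,*
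$$\mathbb E[e^{\mathrm i\omega Z}]-e^{-\omega^2\mathbb E[Z^2]/2}\to0,\qquad n\to\infty.$$

The proof uses Stein's method with a variance bound on the Stein kernel, as in [6]. To construct the kernel we need $\mathcal L^{-1}f$, which we approximate by applying a polynomial in $\mathcal L$ to $f$. The following two lemmas show that our class of polynomials is stable under $\mathcal L$ and contains the examples we need.

### 4.1. Two lemmas

**Lemma 4.2.** *Let $f,g$ be multilinear of degree at most $r$, with $r\ge1$. On $\Omega$, $\mathcal Lf$ agrees with a multilinear polynomial of degree at most $r+6$, and $\Gamma(f,g)$ agrees with a polynomial, such that*
$$[\mathcal Lf]\le Cr^2[f],\qquad [\Gamma(f,g)]\le Cr^3[f][g].$$

*Proof.* **1.** Let $F$ have non-negative coefficients and degree at most $r$, and suppose that $F\le b$ on $\mathcal Z$. For $z,z'\in\mathcal Z$, the derivative of $F$ at $z$ in the direction $z'$ is at most
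$$rF(z+z'/r)\le r(1+1/r)^rb\le3rb.$$
Let $M$ be a matrix with entries in $[0,1]$ and with row and column sums at most $\Delta$. Put $\partial_M=\sum_{i,j}M_{ij}\partial_{ij}$, where $\partial_{ii}=0$. Symmetrising $M$, we obtain
$$\partial_MF\le6rb\quad\text{on }\mathcal Z.\tag{4.2}$$
This bound can be iterated, and it applies in particular to a single derivative $\partial_e$.

**2.** For $t$ with distinct entries, let $f_t$ be
$$(\partial_{ij}+\partial_{kl}+\partial_{ij}\partial_{kl}-\partial_{ik}-\partial_{jl}-\partial_{ik}\partial_{jl})f$$
with the six variables inside $\{i,j,k,l\}$ set to zero. Then $\nabla_tf=f_t(A)$ whenever $\chi_t=1$. We therefore use the polynomials
$$\mathcal Lf=\frac1{4m}\sum_t\chi_tf_t,\qquad \Gamma(f,g)=\frac1{8m}\sum_t\chi_tf_tg_t.$$
The first is multilinear, because $\chi_t$ and $f_t$ involve different variables.

Let $\mathcal D_t$ be the above differential operator with all signs positive. Then $f_t^\#\le\mathcal D_tf^\#$ coefficientwise. On $\mathcal Z$ we have
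$$f_t^\#\le16r[f],\qquad \chi_t^\#\le16z_{ij}z_{kl},\qquad \sum_t\partial_e\chi_t^\#\le C(n\Delta+\Delta^2)\le Cm.$$
For the last bound, note that $e$ is either one of $ij,kl$ or one of the other four pairs. By the product rule, the lemma follows once we show that $F=\partial_ef^\#$ satisfies
$$\frac1m\sum_tz_{ij}z_{kl}\,\mathcal D_tF(z)\le Cr^2[f],\qquad z\in\mathcal Z.\tag{4.3}$$

**3.** We apply (4.2) with $b=[f]$. The terms $\partial_{ij}$ and $\partial_{kl}$ each contribute at most $(n\Delta/m)\,6rb$, by taking $M=z$. Likewise $\partial_{ij}\partial_{kl}$ contributes at most $36r^2b/m$. The terms $\partial_{ik}$ and $\partial_{jl}$ each contribute at most $\eta\sum_{i,k}\partial_{ik}F\le6\theta rb$, by taking all entries of $M$ equal to $\Delta/n$.

It remains to treat $\partial_{ik}\partial_{jl}$. After its diagonal is increased, $z/\Delta$ is doubly stochastic, and hence is an average of permutation matrices by Birkhoff's theorem. So this term contributes at most
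$$\eta\max_{\pi,\pi'}\sum_{i,k}\partial_{ik}\,\partial_{\pi(i)\pi'(k)}F(z),$$
where $\pi,\pi'$ are permutations of $[n]$. Split $[n]^2$ into at most $2n/\Delta$ classes, each consisting of at most $\Delta$ values of $i-k$ modulo $n$. Let $M$ be the indicator matrix of a class, and let $M'$ be that of its image under $(\pi,\pi')$. The sum over the class is at most $\partial_M\partial_{M'}F\le36r^2b$. The total is at most $72\theta r^2b$, which proves (4.3). ∎

**Lemma 4.3.** *If $u$ is deterministic and $\max_i|u_i|\le L$, then $\nu^{1-r}\langle u,H^ru\rangle$ agrees on $\Omega$ with a multilinear polynomial of degree at most $r$ and seminorm at most $C_rL^2$, where $C_r$ depends only on $r$ and $\theta$.*

*Proof.* Expand $\langle u,(A-P)^ru\rangle$ as a sum over walks $i_0,\dots,i_r$, and replace every positive power of $a_e$ by $z_e$. Group the terms according to which steps use $A$ and which indices coincide. The number of groups is bounded in terms of $r$.

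Within a group, the distinct indices form a connected multigraph on at most $r+1$ vertices, whose edges carry entries of $z$ or $P$. Differentiation with respect to $z_e$ pins one of the $z$-edges to $e$, in at most $2r$ ways. Extend this edge to a spanning tree, and bound the entries outside the tree by $1$. Now sum over the unpinned vertices, leaves first. There are at most $r-1$ such sums, and each is a row sum of $z$ or $P$, hence at most $\Delta\le\theta\nu$. ∎

### 4.2. Proof of Theorem 4.1

We may assume that $[f]\le1$. In this proof, constants may also depend on the bound $r$ for the degrees. By (4.1), $v=\mathbb E[Z^2]\le4$. Moreover $\nabla_t(Z^2)=(Z(G)+Z(G^t))\nabla_tZ$, so (4.1) and (2.2) give $\mathcal E(Z^2)\le8v$. By Lemma 2.2, $\mathbb E[Z^4]$ is bounded.

**1.** Let $\rho$ be the spectral measure of $\mathcal L$ associated with $Z$. It has mass $v$ and is supported in $[\frac12,\infty)$. Iteration of Lemma 4.2 gives $[\mathcal L^jf]\le C^j(j!)^2$. Hence, by (4.1),
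$$\int y^{2j}\rho(dy)=\frac1m\operatorname{Var}(\mathcal L^jf)\le4C^{2j}(4j)!,\qquad j\ge0.$$
Since $\sum_ja^{4j}/(4j)!=\frac12(\cosh a+\cos a)$, there is a $c>0$, independent of $n$, such that
$$\int e^{2c\sqrt y}\rho(dy)\le C.\tag{4.4}$$

**2.** By a classical theorem of Bernstein (see [16]), the functions $\Phi(a)e^{-c|a|}$, with $\Phi$ a polynomial, are dense in $C_0(\mathbb R)$. Indeed, let $\mu$ be a finite signed measure that annihilates them. The Fourier transform of $e^{-c|a|}\mu(da)$ is analytic in a strip and vanishes to all orders at the origin, so $\mu=0$.

Fix $\zeta\in(0,\frac12)$, and choose $\Phi$ such that $|\Phi(a)-(1-2a^2)_+|\le\zeta e^{c|a|}$ on $\mathbb R$. By symmetrising, we may take $\Phi$ even. As $\Phi(0)\ge\frac12$, we can write $\Phi(\sqrt y)/\Phi(0)=1-yq(y)$ for a polynomial $q$ that does not depend on $n$. Then $|1-yq(y)|\le2\zeta e^{c\sqrt y}$ for $y\ge\frac12$. With $g=q(\mathcal L)f$, (4.4) gives
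$$\|Z-m^{-1/2}\mathcal Lg\|_{L^2}\le C\zeta.\tag{4.5}$$

**3.** For fixed $\zeta$, Lemma 4.2 shows that $[g]$ and $[\Gamma(f,g)]$ are bounded in $n$. By (4.1) and (4.5),
$$\operatorname{Var}\big(\Gamma(f,g)/m\big)\to0,\qquad \mathbb E[\Gamma(f,g)/m]=\mathbb E[Z\,m^{-1/2}\mathcal Lg]=v+O(\zeta).$$
Taylor's formula gives $\nabla_te^{\mathrm i\omega Z}=\mathrm i\omega e^{\mathrm i\omega Z}m^{-1/2}\nabla_tf+O(\omega^2/m)$. Therefore
$$m^{-1/2}\mathbb E[e^{\mathrm i\omega Z}\mathcal Lg]=\mathrm i\omega\,\mathbb E\big[e^{\mathrm i\omega Z}\Gamma(f,g)/m\big]+O\big(\omega^2[g]m^{-1/2}\big).$$
Hence $\psi(\omega)=\mathbb E[e^{\mathrm i\omega Z}]$ satisfies
$$|\psi'(\omega)+v\omega\psi(\omega)|\le C\zeta(1+|\omega|)+o(1),$$
locally uniformly in $\omega$. Since $\zeta$ is arbitrary, the left-hand side tends to zero locally uniformly. Integrating $(e^{v\omega^2/2}\psi(\omega))'$ from $0$ completes the proof. ∎

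## 5. Proof of the main theorem

**Expansion.** We start from the rank-one expansion used in [7, 8, 10]. On $\mathcal G$, Weyl's inequality shows that $\ell=\lambda_1/\nu$ satisfies $|\ell-1|\le\varepsilon^2$. In particular, $\lambda_1>\|H\|$. The eigenvalue equation for $A=H+dd^{\mathsf T}/m$ then gives $m=\langle d,(\lambda_1-H)^{-1}d\rangle$. Since $H\mathbf 1=0$,
$$W_r:=\langle x,H^rx\rangle=\langle d,H^rd\rangle,\qquad r\ge1.$$
Expanding the inverse, we obtain
$$\lambda_1=\nu+\frac1m\sum_{r\ge1}\frac{W_r}{\lambda_1^r}\qquad\text{on }\mathcal G.\tag{5.1}$$

**Case $r=1$.** Note that $\langle w,x\rangle=\sigma^2$ and $\|x\|^2/m_2\le C\kappa$. Lemma 2.3 and (2.5) give
$$\frac{\mathbb E[W_1]}{m_2}=-\tau+O(\delta(\kappa+\tau)),\qquad \frac{\mathbb E|W_1|}{m_2}\le C(\kappa+\tau).\tag{5.2}$$

For the variance, suppose that (D3) holds, so that $\|x\|_4^4\le\theta n\sigma^4$ by Jensen's inequality. Let $K$ be the matrix with entries $K_{ij}=(x_i-x_j)^2$. By (2.4),
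$$\mathcal E(W_1)=\frac1{2m}\mathbb E\sum_t\chi_tK_{il}K_{jk}.$$
By (2.3), replacing $\chi_t$ by $a_{ij}a_{kl}$ changes the sum by $O(\Delta^3\|x\|_4^4)=O(\delta m^2\sigma^4)$. The sum then becomes $\operatorname{tr}(KAKA)$. We have
$$\operatorname{tr}(KPKP)=\Big(\frac{\langle d,Kd\rangle}m\Big)^2=4m^2\sigma^4,\qquad |\operatorname{tr}(KAKA)-\operatorname{tr}(KPKP)|\le2\Delta\|H\|\operatorname{tr}(K^2).$$
Moreover, $\operatorname{tr}(K^2)\le16n\|x\|_4^4$, and $\mathbb E\|H\|\le2\varepsilon^2\Delta$ by Theorem 3.1. Since $W_1$ is linear in $A$, Lemma 2.2 yields
$$\operatorname{Var}(W_1/m_2)=s^2(1+O(\varepsilon^2))\qquad\text{under (D3)}.\tag{5.3}$$

**Case $r=2$.** Here (D3) is not needed. Write
$$\mathbb E[W_2]=\|\mathbb E[H]x\|^2+\sum_{a\in[n]}\operatorname{Var}(Ax)_a.$$
By (2.4), $\sum_a(\nabla_t(Ax)_a)^2=2(x_i-x_l)^2+2(x_j-x_k)^2$. The sum of this expression over $t$, with weight $a_{ij}a_{kl}$, equals $8m^2\sigma^2$. By (2.3), the sum with weight $\chi_t$ differs from it by $O(\Delta^2m\sigma^2)$. Hence Lemma 2.2 gives
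$$\sum_a\operatorname{Var}(Ax)_a=m\sigma^2(1+O(\delta)).$$
By Lemma 2.3,
$$\frac{\|\mathbb E[H]x\|^2}{m\nu^2}\le C\Big(\delta^2+\frac{\sigma^4}{n^2}\Big)\frac\kappa\Delta\le C\delta(\kappa+\tau).$$
Therefore
$$\frac{\mathbb E[W_2]}{m\nu^2}=\kappa+O(\delta(\kappa+\tau)).\tag{5.4}$$

**Expectation.** On $\mathcal G$ we have $|W_r|\le(\varepsilon^2\nu)^{r-2}W_2$ for $r\ge2$. So (5.1) gives
$$\Big|\lambda_1-\nu-\frac{W_1}{m_2}-\frac{W_2}{m\nu^2}\Big|\le C\varepsilon^2\Big(\frac{|W_1|}{m_2}+\frac{W_2}{m\nu^2}\Big)\qquad\text{on }\mathcal G.$$
On $\mathcal G^c$ the left-hand side is at most $Cn$. This event contributes $O(n^{-19})=O(\varepsilon^2\kappa)$ to the expectation. Together with (5.2) and (5.4), this proves the formula for $\mathbb E[\lambda_1]$ in (I).

**Variance.** Following [8], we compare (5.1) with its averaged version. Put
$$X_r=\frac{1_{\mathcal G}W_r}{m_2\nu^r},\qquad Y_r=\nu(X_r-\mathbb E[X_r]),\qquad \phi(y)=\sum_{r\ge1}\mathbb E[X_r]\,y^{-r}.$$
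Since $|X_r|\le\varepsilon^{2r}$, the functions $\phi,\phi',\phi''$ are $O(\varepsilon^2)$ on $[\frac12,2]$. So there is a deterministic $\bar\ell=1+O(\varepsilon^2)$ with $\bar\ell=1+\phi(\bar\ell)$.

On $\mathcal G$, (5.1) reads $\ell=1+\sum_rX_r\ell^{-r}$. Subtracting the two equations, we find that on $\mathcal G$,
$$\lambda_1-\nu\bar\ell=\sum_{r\ge1}c_r(\ell)Y_r,\qquad c_r(y)=y^{-r}\Big(1-\int_0^1\phi'\big(\bar\ell+a(y-\bar\ell)\big)\,da\Big)^{-1}.\tag{5.5}$$
The functions $c_r$ are deterministic, and satisfy $|c_r|\le2^{r+1}$ and $|c_r'|\le Cr2^r$ on $[\frac12,2]$. Also $c_1(\ell)=1+O(\varepsilon^2)$ on $\mathcal G$. By Corollary 3.2,
$$\|Y_r\|_{L^2}\le Cr\varepsilon^{r-1}s_*,\qquad s_*^2:=\frac{\Delta\|x\|_4^4}{m_2^2}.\tag{5.6}$$
We sum over $r$, and use that $\lambda_1$, $\nu\bar\ell$, $Y_1$ and $W_1/m_2$ are $O(n)$ on $\mathcal G^c$. This gives
$$\Big\|\lambda_1-\nu\bar\ell-\frac{W_1-\mathbb E[W_1]}{m_2}\Big\|_{L^2}\le C\varepsilon s_*+Cn^{-9},\qquad \|\lambda_1-\nu\bar\ell\|_{L^2}\le Cs_*+Cn^{-9}.\tag{5.7}$$

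Since $\|x\|_4^4\le\Delta^2\|x\|^2$, we have $s_*^2\le C\kappa\Delta/n$. As $\kappa\ge n^{-6}$, the second bound in (5.7) proves the variance estimate in (I).

Under (D3) we have $s_*\le Cs$. Also $s^2=2\kappa^2\nu^2/m\ge n^{-13}$, so that $n^{-9}\le\varepsilon s$. The first bound in (5.7), together with (5.3), gives $\sqrt{\operatorname{Var}\lambda_1}=s(1+O(\varepsilon))$. This proves (II).

**Central limit theorem.** Assume (D3). For bounded or linear degrees, $\varepsilon$ does not tend to zero, so we must keep an arbitrarily large number of terms in (5.5).

Fix $R,L\ge1$. Put $\xi=x/\sigma$ and $\hat\xi_i=\xi_i1_{\{|\xi_i|\le L\}}$. By (D3), $\|\xi\|_4^4\le\theta n$ and $\|\xi-\hat\xi\|_4^4\le\theta nL^{4-p}$. Define
$$Z_r=\frac{\langle\hat\xi,H^r\hat\xi\rangle-\mathbb E\langle\hat\xi,H^r\hat\xi\rangle}{\nu^{r-1}\sqrt{2m}},\qquad Z=\sum_{r\le R}c_r(\bar\ell)Z_r.$$
By Lemma 4.3, Theorem 4.1 applies to each $Z_r$ and to $Z$.

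The variable $Y_r/s$ is given by the same formula as $Z_r$, with $1_{\mathcal G}\langle\xi,H^r\xi\rangle$ in place of $\langle\hat\xi,H^r\hat\xi\rangle$. The two quadratic forms differ by $\langle\xi-\hat\xi,H^r(\xi+\hat\xi)\rangle$. Hence Corollary 3.2 and Theorem 3.1 give, for fixed $r$ and $L$,
$$\|Y_r/s-Z_r\|_{L^2}\le Cr\varepsilon^{r-1}L^{1-p/4}+o(1).\tag{5.8}$$

By (5.7), the bounded random variable $1_{\mathcal G}(\ell-\bar\ell)$ has $L^2$-norm $O(s/\nu)=O(m^{-1/2})$. It therefore tends to zero in $L^4$. Since $Z_r$ is bounded in $L^4$,
$$\big\|1_{\mathcal G}\big(c_r(\ell)-c_r(\bar\ell)\big)Z_r\big\|_{L^2}\to0,\qquad \|1_{\mathcal G^c}Z\|_{L^2}\to0.$$
Also $\|1_{\mathcal G^c}(\lambda_1-\nu\bar\ell)\|_{L^2}\le Cn^{-9}=o(s)$. We insert these estimates and (5.8) into (5.5), and bound the terms with $r>R$ by (5.6). Since $\mathbb E[Z]=0$ and centring does not increase the $L^2$-norm, for $\varepsilon\le\frac18$ we obtain
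$$\limsup_{n\to\infty}\Big\|\frac{\lambda_1-\mathbb E[\lambda_1]}{s}-Z\Big\|_{L^2}\le C\big(2^{-R}+L^{1-p/4}\big).$$

The right-hand side can be made arbitrarily small, because $p>4$. Both characteristic functions and variances are continuous under approximation in $L^2$. Theorem 4.1 therefore implies that
$$\mathbb E\big[e^{\mathrm i\omega(\lambda_1-\mathbb E[\lambda_1])/s}\big]-\exp\Big(-\frac{\omega^2\operatorname{Var}\lambda_1}{2s^2}\Big)\to0$$
locally uniformly in $\omega$. By (II), $\operatorname{Var}\lambda_1/s^2\in[\frac12,2]$, and (III) follows. ∎
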